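# Sparseness of SVM with Matérn kernels: the fraction of support vectors exceeds twice the Bayes risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a trained SVM is determined by its number of support vectors. Steinwart (2004) proved that their fraction tends to twice the Bayes risk, provided that the kernel is analytic and the regularization vanishes sufficiently slowly. This work examines whether the two provisions are needed. The main results are: (a) for every Matérn kernel, including the Laplace kernel, and in every dimension $d\ge2$, the fraction of support vectors on noisy data converges to the mean of a universal function of the local noise level; (b) this limit is strictly larger than twice the Bayes risk, however slowly the regularization vanishes, and the number of in-bound support vectors is linear in the sample size; and (c) for the Gaussian kernel, Steinwart's law holds for constant and even for superpolynomially growing $C$. The proofs of (a) and (b) combine the span of a support vector with a local limit of the SVM at the scale of the distance between training instances.

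## 1 Introduction

A kernel SVM stores only its support vectors, and a prediction costs one kernel evaluation for each of them. Their number is therefore a basic property of the algorithm. The *in-bound* support vectors, whose multipliers lie strictly between $0$ and $C$, also determine the cost of hyperparameter selection with the span-rule (Vapnik and Chapelle, 2000). Sarafis et al. (2018), who extended this rule to weighted SVM, found it efficient on large training sets as long as the in-bound support vectors are few.

The standard description of SVM sparseness is the law of Steinwart (2004): out of $l$ training instances, about $2R^*l$ are support vectors, where $R^*$ is the Bayes risk. Roughly, the instances that disagree with the Bayes classifier receive the multiplier $C$, and an equal number of other instances balance them.

The law was proved for analytic kernels, such as the Gaussian, and for $lC$ growing sufficiently slowly. It covers neither the Laplace and Matérn kernels nor a fixed value of $C$. To our knowledge, the limit has remained unknown in both cases. Earlier results are reviewed in Section 3.

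### 1.1 Contribution of this work

We show that slow regularization is unnecessary for the Gaussian kernel, whereas no finite degree of smoothness can replace analyticity. In detail:

- We prove in Theorem 1 that, for Matérn kernels and noisy labels, the fraction of support vectors converges in probability, and we identify the limit. It depends only on the dimension, the smoothness of the kernel and the distribution of the noise level.
- We prove in Theorem 2 and Corollary 1 that this limit exceeds $2R^*$, and that a positive fraction of the instances are in-bound support vectors.
- We prove in Theorem 3 that, for the Gaussian kernel, the law holds whenever $lC\to\infty$ and $\log(lC)=o(l^{1/d}\log l)$.

The span is normally bounded from above, in order to control leave-one-out errors. Here it is bounded from below. An instance with a large span and a small margin violation needs only part of the multiplier $C$, and such instances produce the excess.

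### 1.2 Organization

Section 2 fixes the setting and Section 3 discusses related work. Section 4 treats Matérn kernels and Section 5 the Gaussian kernel. Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

This section describes the algorithm (Section 2.1) and the kernels and assumptions (Section 2.2). The letter $M$ denotes positive constants that do not depend on $l$ and may change between occurrences.

### 2.1 The SVM algorithm

Let $(x_1,y_1),\dots,(x_l,y_l)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$, where $X$ has a density $\rho$. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad \theta=\min(\eta,1-\eta),\qquad R^*=E\,\theta(X).$$

Let $k$ be a bounded, strictly positive definite kernel with Hilbert space $\mathcal H$, and write $k_x=k(x,\cdot)$. The SVM returns $f=w+b$, where $w\in\mathcal H$ and $b\in\mathbb R$ minimize
$$\tfrac12\|w\|^2+C\sum_{i=1}^l\big(1-y_if(x_i)\big)_+ .$$
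The parameter $C$ may depend on $l$. The Karush-Kuhn-Tucker conditions are
$$w=\sum_i\alpha_iy_ik_{x_i},\qquad \sum_i\alpha_iy_i=0,\qquad 0\le\alpha_i\le C, \tag{1}$$
$$\alpha_i>0\Rightarrow y_if(x_i)\le1,\qquad \alpha_i<C\Rightarrow y_if(x_i)\ge1. \tag{2}$$

The $x_i$ are almost surely distinct, so $\alpha$ is unique. The optimal thresholds form the interval defined by (2), and we take $b$ to be its midpoint. If only one label occurs, $f$ is that label.

We write $a_i=\alpha_i/C$. There are $n$ support vectors ($a_i>0$), of which $n^*$ are in-bound ($0<a_i<1$).

Comparison with $f=0$ gives $\|w\|^2\le2lC$. If both labels occur, there is a support vector of each label, and (2) gives $|b|\le1+\|w\|_\infty$. Hence
$$\|w\|+|b|+\|f\|_\infty\le M(1+\sqrt{lC}). \tag{3}$$

### 2.2 Matérn kernels and assumptions

Let $\nu>0$ and $s=\nu+d/2$. The Matérn kernel of smoothness $\nu$ is $k(x,x')=K_1(x-x')$, where
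$$K_h(z)=\frac{(4\pi)^{-d/2}}{\Gamma(s)}\int_0^\infty t^{\nu-1}e^{-h^2t}e^{-|z|^2/4t}\,dt=h^{-2\nu}K_1(hz). \tag{4}$$
The function $K_h$ is the fundamental solution of $L_h=(h^2-\Delta)^s$. Thus $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$ with norm $\|(1-\Delta)^{s/2}w\|_{L^2}$. The choice $\nu=1/2$ gives the Laplace kernel. Other fixed bandwidths and amplitudes are obtained by rescaling $x$ and $C$.

For Matérn kernels we assume $d\ge2$ and:

**(A1)** With probability one, $\rho$ and $\eta$ are continuous at $X$ and $\eta(X)\ne1/2$.

**(A2)** $lC\to\infty$ and $C\,l^{-2\nu/d}\to0$.

Assumption (A2) allows a fixed $C$ as well as arbitrarily slow growth of $lC$.

## 3 Related Work

This section reviews results on the number of support vectors and the sources of our methods.

Steinwart (2003) proved lower bounds, linear in $l$, for universal kernels and noisy labels. Steinwart (2004) sharpened them and obtained
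$$n/l\to2R^* \tag{5}$$
for analytic kernels and sufficiently slow regularization; see also the discussion by Bartlett et al. (2006). Analyticity matters because a nonconstant analytic function cannot equal $\pm1$ on a set of positive measure. Bartlett and Tewari (2007) related sparseness to the estimation of $\eta$ for a family of losses. Steinwart and Christmann (2009) treated the $\epsilon$-insensitive loss.

Hsu et al. (2021) showed that all instances can be support vectors when the dimension is large relative to $l$. Paccolat et al. (2020) gave scaling arguments for hard-margin SVM with rough kernels and noiseless labels. Our dimension is fixed and our labels are noisy.

Vapnik and Chapelle (2000) defined the span of a support vector as its distance from a set of affine combinations of the other in-bound support vectors. Let $f^p$ be the SVM trained without instance $p$. If this deletion leaves the categories of the other support vectors unchanged, then
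$$y_p\big(f(x_p)-f^p(x_p)\big)=\alpha_p\cdot(\text{span})^2. \tag{6}$$
Sarafis et al. (2018) showed, for weighted SVM, that the span exists exactly when the remaining in-bound support vectors have enough capacity to absorb the deleted multiplier. Their proof of its existence in the setting of (6) uses the coefficients $y_iy_p(\alpha_i^p-\alpha_i)/\alpha_p$. We use the same coefficients in Lemma 1. Related deletion arguments are due to Zhang (2003) and, for hard-margin SVM, to Raginsky and Recht (2026) and Hanneke and Kontorovich (2026). Those works bound the test error.

Two further ideas come from outside learning theory. Iterating an energy inequality down to a random smallest scale follows large-scale regularity theory (Avellaneda and Lin, 1987; Armstrong and Smart, 2016). Describing a limit by a problem on an infinite random configuration is the objective method (Aldous and Steele, 2004).

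## 4 Fraction of Support Vectors for Matérn Kernels

Section 4.1 relates multipliers to leave-one-out predictions. Section 4.2 determines the scale of these predictions and Section 4.3 their limit. Section 4.4 states the main theorems.

### 4.1 Span and leave-one-out predictions

Let $S_p$ be the distance in $\mathcal H$ from $k_{x_p}$ to the affine hull of *all* $k_{x_i}$ with $i\ne p$. For this version of the span, one direction of (6) needs no assumption.

**Lemma 1** *Let the $x_i$ be distinct.*

*(a) If $y_pf^p(x_p)\ge1$, then $\alpha_p=0$.*

*(b) Among the indices with $\alpha_p=0$, all but at most two satisfy $f^p=f$.*

*(c) $\alpha_pS_p^2\le\big(1-y_pf^p(x_p)\big)_+$.*

*(d) For the Matérn kernel, $S_p^2\ge c_1\min\big(1,\min_{i\ne p}|x_i-x_p|\big)^{2\nu}$, where $c_1=c_1(d,\nu)>0$.*

Proof is in Appendix A.1.

By (a) and (b), the support vectors are the instances with $y_pf^p(x_p)<1$, up to two exceptions.

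### 4.2 The decision function in noisy regions

Put $\lambda_+=\rho\eta$ and $\lambda_-=\rho(1-\eta)$. A dyadic cube $U$ of side at most one is *regular* if, for some $c_0>0$,
$$\lambda_-\ge c_0,\qquad \lambda_+-\lambda_-\ge c_0,\qquad \rho\le1/c_0 \tag{7}$$
on the concentric cube $3U$, or if this holds with the labels exchanged. By symmetry we treat only (7). The middle inequality is a local capacity condition: the positive instances can absorb the multipliers of all negative ones.

Set $h=l^{-1/d}$. Seen from a point $x$, the rescaled instances and decision function are
$$z_i=\frac{x_i-x}{h},\qquad G_x(z)=\frac{f(x+hz)-1}{Ch^{2\nu}} .$$
Let $\gamma=\min(\nu,1/2)$, and let $B_r$ be the ball of radius $r$ about the origin.

**Lemma 2** *Let $U$ be regular and assume (A2). For all large $l$, all $x\in2U$ and all $t>0$,*
$$P\big(\|G_x\|_{C^\gamma(B_1)}>t\big)\le M\exp\big(-t^{1/(2s)}/M\big).$$

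Proof is in Appendix A.2.

Thus $f-1$ is at most of order $Ch^{2\nu}$. This is also the order of the lower bound on $CS_p^2$ in Lemma 1.

### 4.3 The local limit

Fix numbers $\lambda_+>\lambda_->0$. Let $\omega=\{(z_i,y_i)\}$ consist of independent Poisson processes of positive and negative points in $\mathbb R^d$ with these intensities. A *stationary solution* is a random triple $(\omega,a,G)$ with translation-invariant law, where $G$ is continuous and $E\sup_{B_1}G^2<\infty$, such that almost surely:

**(S1)** At negative points $a_i=1$. At positive points $0\le a_i\le1$, with $a_i=1$ if $G(z_i)<0$ and $a_i=0$ if $G(z_i)>0$.

**(S2)** $(-\Delta)^sG=\sum_ia_iy_i\delta_{z_i}$ in the sense of distributions.

**(S3)** If $0<t_1<t_2$ and $G$ takes a value in $(t_1,t_2)$, then $G(z_i)\in[t_1,t_2]$ for some positive point.

Conditions (S1) and (S2) are the limits of (2) and (1). Condition (S3) fixes the additive constant in $G$.

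**Lemma 3** *For given intensities there is at most one stationary solution in law. In it, $(a,G)$ is a function of $\omega$.*

Proof is in Appendix A.3.

**Lemma 4** *Assume (A1) and (A2), and let $U$ be regular. Draw $X$ from $\rho$ conditioned on $U$, independently of the training set. Then $X$, the configuration $\{(z_i,y_i,a_i)\}$ seen from $X$, and $G_X$ converge jointly in law. Conditionally on $X$, the limit is a stationary solution with intensities $\lambda_\pm(X)$, and $G(0)\ne0$ almost surely.*

Proof is in Appendix A.4.

Here configurations carry the vague topology, and functions carry the topology of locally uniform convergence.

Applying Lemma 4 to a uniform distribution on a cube with constant $\eta$ shows that a stationary solution exists for all $\lambda_+>\lambda_->0$. Replacing $z_i$ by $tz_i$ and $G$ by $t^{2\nu}G(\cdot/t)$ preserves (S1)–(S3) and multiplies both intensities by $t^{-d}$. Hence $P(G(0)<0)$ depends on the intensities only through $\theta=\lambda_-/(\lambda_++\lambda_-)$. We define
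$$\Phi_{d,\nu}(\theta)=\theta+(1-\theta)\,P\big(G(0)<0\big)\quad(0<\theta<\tfrac12),\qquad \Phi_{d,\nu}(0)=0. \tag{8}$$

### 4.4 The limiting fraction

**Theorem 1** *Let $d\ge2$ and $\nu>0$, and assume (A1) and (A2). Then*
$$\frac1l\,\#\{i:\alpha_i>0,\ \theta(x_i)>0\}\longrightarrow E\,\Phi_{d,\nu}(\theta(X))\quad\text{in probability}.$$
*In particular, if $\theta(X)>0$ almost surely, then $n/l$ converges to this limit.*

Proof is in Appendix A.5.

**Theorem 2** *For all $d\ge2$, $\nu>0$ and $0<\theta<1/2$, we have $\Phi_{d,\nu}(\theta)>2\theta$.*

**Corollary 1** *Under the assumptions of Theorem 1, let $R^*>0$. Then $\Delta^*=E\,\Phi_{d,\nu}(\theta(X))-2R^*$ is positive, and for every $\varepsilon>0$,*
$$P\big(n/l\ge2R^*+\Delta^*-\varepsilon\big)\to1,\qquad \liminf_{l\to\infty}E[n^*]/l\ge\Delta^* .$$

Proofs are in Appendix A.6.

For example, let the inputs have a continuous density, and let labels separated by a smooth boundary be flipped independently with probability $\theta$. Then $n/l\to\Phi_{d,\nu}(\theta)>2\theta$. The limit is the same for every density, boundary, fixed bandwidth and sequence $C$ satisfying (A2).

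## 5 Fraction of Support Vectors for the Gaussian Kernel

This section removes the requirement of slow regularization from (5).

**Theorem 3** *Let $k$ be a Gaussian kernel of fixed bandwidth on $\mathbb R^d$, $d\ge1$. Let $X$ have a density with bounded support, and let $R^*<\min\{P(Y=1),P(Y=-1)\}$. If $lC\to\infty$ and $\log(lC)=o(l^{1/d}\log l)$, then $n/l\to2R^*$ and $n^*/l\to0$ in probability.*

Proof is in Appendix A.7.

The span-rule solves problems with about $n^*$ unknowns. Theorem 3 agrees with the small values of $n^*$ that Sarafis et al. (2018) observed with the Gaussian kernel. By Corollary 1, this observation does not carry over to Matérn kernels.

## 6 Conclusions

The law $n\approx2R^*l$ depends on the kernel. For the Gaussian kernel it holds over a very wide range of $C$. For Matérn kernels it fails under label noise throughout the range (A2), and $2\theta$ must be replaced by the strictly larger function $\Phi_{d,\nu}(\theta)$.

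We have characterized this function but have no closed form for it. For Matérn kernels, we also do not determine the fraction in noise-free regions, in dimension one, or for $C$ of order $l^{2\nu/d}$ and above.

## Appendix A. Proofs

In the Matérn case $s>1$. We use three standard facts.

**(F1)** For $0\le\kappa\le1$, the convolution kernel of $L_\kappa$ is bounded by $M|z|^{-d-2s}$ away from the origin. Indeed, it vanishes there for integer $s$, and otherwise it equals
$$\Gamma(-s)^{-1}\int_0^\infty t^{-s-1}e^{-\kappa^2t}(4\pi t)^{-d/2}e^{-|z|^2/4t}\,dt .$$

**(F2)** $H^s$ embeds in $C^\gamma$. For $\chi\in C_c^\infty$, multiplication by $\chi$ is bounded on Sobolev spaces, and its commutator with $(1-\Delta)^{s/2}$ is bounded from $H^{s-1}$ to $L^2$.

**(F3)** For every $\delta>0$, $\|u\|_{H^{s-1}}\le\delta\|u\|_{H^s}+M_\delta\|u\|_{L^1}$. This follows by separating high and low frequencies.

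### A.1 Proof of Lemma 1

Let $w^p$ and $\alpha^p$ belong to $f^p$, with $\alpha_p^p=0$.

(a) The pair $(f^p,\alpha^p)$ satisfies (1) and (2) for the full training set, and the multipliers are unique.

(b) If $\alpha_p=0$, then $\alpha^p=\alpha$ and $w^p=w$. The deletion removes one inequality from those defining the interval of thresholds. The interval changes only if this inequality is the unique tightest lower bound or the unique tightest upper bound.

(c) Let $\alpha_p>0$. The thresholds cancel by (1), so
$$\|w-w^p\|^2=\sum_i(\alpha_i-\alpha_i^p)\,y_i\big(f(x_i)-f^p(x_i)\big).$$
If $i\ne p$ and $\alpha_i>\alpha_i^p$, then (2) gives $y_if(x_i)\le1\le y_if^p(x_i)$. If $\alpha_i<\alpha_i^p$, these inequalities are reversed. All terms with $i\ne p$ are therefore nonpositive, and
$$\|w-w^p\|^2\le\alpha_p\big(1-y_pf^p(x_p)\big).$$
The numbers $t_i=y_iy_p(\alpha_i^p-\alpha_i)/\alpha_p$, $i\ne p$, sum to one, and
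$$w-w^p=\alpha_py_p\Big(k_{x_p}-\sum_{i\ne p}t_ik_{x_i}\Big).$$
Thus $\|w-w^p\|^2\ge\alpha_p^2S_p^2$, which proves (c).

(d) Let $r$ be the minimum in the statement. Fix $\varphi\in C_c^\infty(B_1)$ with $\varphi(0)=1$. The function $\varphi((\cdot-x_p)/r)$ has norm at most $Mr^{-\nu}$, and its inner product with any $k_{x_p}-\sum_{i\ne p}t_ik_{x_i}$ is one. The Cauchy-Schwarz inequality gives the claim. ∎

### A.2 Proof of Lemma 2

Write $G=G_x$. By (1), (3) and (4),
$$L_hG=\sum_ia_iy_i\delta_{z_i}+\frac{b-1}{lC},\qquad \frac{|b-1|}{lC}+h^{2s}\|G\|_\infty\le\varepsilon_l, \tag{9}$$
where $\varepsilon_l=M(lC)^{-1/2}\to0$.

Put $g_{+1}(t)=\max(-t,0)$ and $g_{-1}(t)=t$. Then
$$a_iy_iG(z_i)\le-g_{y_i}(G(z_i)). \tag{10}$$
For a positive instance, (2) gives equality. For a negative instance, either $a_i=1$, or $f(x_i)\le-1$ and hence $G(z_i)<0$.

*Good scales.* Let $\delta_0$ be half the side of $U$ and let $r_j=2^{-j}\delta_0/h$. For $r_j\ge2$, divide $[-r_j,r_j]^d$ into $\lceil\sqrt{r_j}\rceil^d$ congruent cubes. Let $N_\pm(Q)$ count the rescaled instances of each label in a cube $Q$. Scale $j$ is *good* if each of these cubes satisfies
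$$N_-(Q)\ge\tfrac{c_0}2|Q|,\qquad N_+(Q)-N_-(Q)\ge\tfrac{c_0}2|Q|,\qquad N_+(Q)+N_-(Q)\le\tfrac2{c_0}|Q|.$$
Since $|Q|\ge r_j^{d/2}\ge r_j$, condition (7), Bernstein's inequality and a union bound give
$$P(\text{scale }j\text{ is not good})\le Me^{-r_j/M}. \tag{11}$$

At a good scale, $\sum_{z_i\in Q}g_{y_i}(t)\ge\frac{c_0}2|Q||t|$ for every real $t$. Let $u\in H^s$ be supported in $B_1$. By (F2), the oscillation of $u(\cdot/r_j)$ on each $Q$ is at most $Mr_j^{-\gamma/2}\|u\|_{H^s}$. Summing over the cubes yields
$$r_j^{-d}\sum_ig_{y_i}\big(u(z_i/r_j)\big)\ge\tfrac{c_0}2\|u\|_{L^1}-Mr_j^{-\gamma/2}\|u\|_{H^s}. \tag{12}$$

*Localization.* Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{3/4}$. Let $\psi=\chi^2$ and define
$$v_j(z)=r_j^{-2s}G(r_jz),\qquad u_j=\psi v_j,\qquad e_j=\|u_j\|_{H^s}^2+\|u_j\|_{L^1}.$$
Since $v_0(z)=\delta_0^{-2s}(f(x+\delta_0z)-1)/(lC)$, inequality (3) gives $e_0\le M\varepsilon_l$.

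Let $j\ge1$ and $\kappa=hr_j\le1$. Put
$$\tilde u(z)=\psi(z/2)v_j(z)=2^{2s}u_{j-1}(z/2).$$
Then $u_j=\chi^2\tilde u$ and
$$v_j-\tilde u=\sum_{m=0}^{j-2}\big[\psi(2^{m-j}z)-\psi(2^{m+1-j}z)\big]v_j+\big[1-\psi(2^{-j}z)\big]v_j .$$

The $m$-th term has $L^1$ norm at most $2^{(d+2s)(j-m)}e_m$, and its support is at distance at least $2^{j-m}/8$ from $B_1$. By (F1), its image under $L_\kappa$ is bounded by $Me_m$ on $B_1$. The last term is bounded by $M2^{2sj}\varepsilon_l$ and vanishes for $|z|\le\frac342^j$, so its image is bounded by $M\varepsilon_l$ on $B_1$. Rescaling (9), we obtain on $B_1$
$$L_\kappa\tilde u=r_j^{-d}\sum_ia_iy_i\delta_{z_i/r_j}+F,\qquad |F|\le M\Big(\varepsilon_l+\sum_{m<j}e_m\Big). \tag{13}$$

*One step.* The symbols of $L_\kappa$ and $L_1$ differ by at most $s(1+|\zeta|^2)^{s-1}$. Applying the commutator bound of (F2) twice therefore gives
$$\langle L_\kappa\tilde u,\chi^2\tilde u\rangle\ge\|\chi\tilde u\|_{H^s}^2-M\|\tilde u\|_{H^s}\|\tilde u\|_{H^{s-1}}. \tag{14}$$

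Suppose that scale $j$ is good and that $\varepsilon_l+\sum_{m<j}e_m\le\varepsilon_*$. Here $\varepsilon_*\le1$ is a constant small enough to ensure $|F|\le c_0/4$.

Test (13) with $u_j$. The functions $g_{\pm1}$ are positively homogeneous, so (10) also holds with $u_j(z_i/r_j)$ in place of $G(z_i)$. Together with (12), this gives
$$\langle L_\kappa\tilde u,u_j\rangle\le-\tfrac{c_0}4\|u_j\|_{L^1}+Mr_j^{-\gamma/2}\|u_j\|_{H^s}.$$
We combine this with (14) and $\|u_j\|_{H^s}\le M\|\chi\tilde u\|_{H^s}$, absorb the last term, and then use (F3):
$$e_j\le M\|\tilde u\|_{H^s}\|\tilde u\|_{H^{s-1}}+Mr_j^{-\gamma}\le M\delta\,e_{j-1}+M_\delta\,e_{j-1}^{3/2}+Mr_j^{-\gamma}.$$
Choosing first $\delta$ and then $\varepsilon_*$ small, we get
$$e_j\le\tfrac12e_{j-1}+Mr_j^{-\gamma}. \tag{15}$$

*Iteration.* If (15) holds at scales $1,\dots,j$, then $\sum_{m\le j}e_m\le2e_0+Mr_j^{-\gamma}$. Consequently there is a constant $r_{\min}\ge2$ such that, for large $l$, the smallness condition persists by induction as long as the scales are good and $r_j\ge r_{\min}$.

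Let $J\ge0$ be the largest index such that $r_J\ge r_{\min}$ and scales $1,\dots,J$ are good. Then $e_J\le1$. On $B_1$ we have $G=r_J^{2s}u_J(\cdot/r_J)$, so $\|G\|_{C^\gamma(B_1)}\le Mr_J^{2s}$. If $r_J\ge2r_{\min}$, then scale $J+1$ is not good. Hence (11) gives $P(r_J>t)\le Me^{-t/M}$, and the lemma follows. ∎

### A.3 Proof of Lemma 3

Let $Q=[0,1)^d$. Consider a continuous random field $D$ and a measure $\mu=\sum_im_i\delta_{z_i}$ with $|m_i|\le1$, jointly stationary with $\omega$. Suppose that $E\sup_{B_1}D^2<\infty$ and $(-\Delta)^sD=\mu$. We first prove:

(i) $E\sum_{z_i\in Q}m_i=0$.

(ii) If $m_iD(z_i)\le0$ for all $i$, then almost surely $D$ is constant in space and $\mu=0$.

Take an even probability density $\varphi\in C_c^\infty$ with nonnegative Fourier transform, and let $\varphi_t=t^{-d}\varphi(\cdot/t)$. Then
$$\sum_im_i\varphi_t(z_i)=\int D\,(-\Delta)^s\varphi_t . \tag{16}$$
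The function $(-\Delta)^s\varphi_t$ is integrable by (F1), and its integral is zero. Taking expectations in (16) proves (i).

By Bochner's theorem, $E[D(0)D(z)]=\int e^{\mathrm i\zeta\cdot z}\sigma(d\zeta)$ for a finite positive measure $\sigma$. Multiply (16) by $D(0)$, take expectations, and use stationarity on the left. The result is
$$E\sum_{z_i\in Q}m_i\,(\varphi_t*D)(z_i)=\int|\zeta|^{2s}\hat\varphi(t\zeta)\,\sigma(d\zeta).$$
Let $t\to0$. Dominated convergence and Fatou's lemma give
$$\int|\zeta|^{2s}\sigma(d\zeta)\le E\sum_{z_i\in Q}m_iD(z_i)\le0.$$
Thus $\sigma$ is concentrated at zero, so $E(D(z)-D(0))^2=0$ for all $z$. This proves (ii).

Now let $\mathcal E$ be a translation-invariant event for a stationary solution. Averaging over translates and using the law of large numbers gives $E[1_{\mathcal E}N_\pm(Q)]=\lambda_\pm P(\mathcal E)$. Applying (i) to $1_{\mathcal E}G$, we find
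$$E\Big[1_{\mathcal E}\sum_{z_i\in Q,\ y_i=1}a_i\Big]=\lambda_-P(\mathcal E).$$
Since $0<\lambda_-<\lambda_+$, it follows that:

(iii) Almost surely, the multipliers of the positive points are neither all $0$ nor all $1$.

Take two stationary solutions $(a,G)$ and $(a',G')$, conditionally independent given a common $\omega$. They are jointly stationary. By (S1), the field $D=G'-G$ and the numbers $m_i=(a_i'-a_i)y_i$ satisfy $m_iD(z_i)\le0$. By (ii), $a=a'$ and $D$ is constant.

Suppose that $D>0$. A positive point with $G'(z_i)>0$ has $a_i=0$. Hence $G(z_i)\ge0$, that is, $G'(z_i)\ge D$. By (S3), $G'$ takes no value in $(0,D)$. By continuity, either $G'\ge D$ everywhere or $G'\le0$ everywhere. In the first case all positive points have multiplier $0$. In the second case $G<0$ everywhere, so all have multiplier $1$. Both contradict (iii).

By symmetry, $D=0$ almost surely. This proves uniqueness. Applied to two copies of the same solution, it also shows that the conditional law of $(a,G)$ given $\omega$ is a point mass. ∎

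### A.4 Proof of Lemma 4

*Tightness and stationarity.* We have $G_x(z+\cdot)=G_{x+hz}$. Lemma 2 and the Arzelà-Ascoli theorem therefore show that $G_X$ is tight, and that every limit has the required moment. Given $X$, the rescaled labeled instances converge to Poisson processes with intensities $\lambda_\pm(X)$, by (A1). The marks $a_i$ lie in $[0,1]$, so the whole collection is tight.

The variable $T=\sum_i(1+|z_i|)^{-d-1}$ has bounded expectation. Indeed, $\rho$ is bounded on $3U$, and the instances outside $3U$ contribute at most $Mlh^{d+1}$.

Pass to a subsequence along which the collection and $T$ converge jointly. By Skorokhod's theorem we may assume almost sure convergence. For each $z$, the total variation distance between the laws of $X$ and $X+hz$ tends to zero. The limit is therefore stationary, also conditionally on $X$.

*Condition (S1).* For positive points it follows from (2) and locally uniform convergence. For a negative instance converging to a point of the limit configuration, $f(x_i)=1+Ch^{2\nu}G_X(z_i)\to1$ by (A2). Hence eventually $a_i=1$.

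*Condition (S2).* Test (9) with $\varphi\in C_c^\infty$. The functions $L_h\varphi$ converge uniformly to $(-\Delta)^s\varphi$, and by (F1) they are bounded by $M(1+|z|)^{-d-2s}$. Using Lemma 2 for $|z|\le\delta_0/h$ and (9) elsewhere, we get
$$E\int_{|z|>r}|G_X(z)|\,|z|^{-d-2s}dz\le Mr^{-2s}+M\varepsilon_l .$$
We may therefore pass to the limit in the tested equation.

*Condition (S3).* Fix $x\in U$, $r>0$ and $0<t_1<t_2$. For a decision function $f$, let
$$W(f)=\{x'\in x+hB_r:\ t_1<(f(x')-1)/(Ch^{2\nu})<t_2\}.$$
Consider $l+1$ instances, keeping $C$ and $h$ unchanged. Count the indices $p$ for which $x_p$ is the only positive instance in $W(f^p)$.

Such an index has $\alpha_p=0$ by Lemma 1(a). By Lemma 1(b), all but two of them have $f^p=f$, and at most one index with $f^p=f$ can be counted. The count is thus at most three. Taking expectations gives, for the SVM trained on $l$ instances,
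$$c_0\,E\big[\,l\,|W(f)|\;1\{W(f)\text{ contains no positive instance}\}\big]\le3. \tag{17}$$

In the limit, let $\mathcal E$ be the invariant event that no positive point has $G(z_i)\in[t_1,t_2]$. On $\mathcal E$, the indicator in (17) is eventually one. Averaging over $X$, Fatou's lemma and stationarity give
$$|B_r|\,P\big(\mathcal E,\ t_1<G(0)<t_2\big)\le3/c_0 .$$
As $r$ is arbitrary, this probability is zero. By stationarity and continuity, $G$ takes no value in $(t_1,t_2)$, almost surely on $\mathcal E$. Taking all rational $t_1,t_2$ proves (S3).

Lemma 3 now identifies every subsequential limit, so the full sequence converges.

*No atom at zero.* Cramér's inequality for Hermite functions bounds any partial derivative of order $m$ of $e^{-|z|^2/4t}$ by $M^m\sqrt{m!}\,t^{-m/2}e^{-|z|^2/8t}$. Inserting this in (4) gives, uniformly in $h$ and $m\ge2\nu+d+1$,
$$|\partial^\beta K_h(z)|\le M^m\,m!\,|z|^{2\nu-m},\qquad|\beta|=m.$$

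Let $\tau(z)=\min(1,\min_i|z-z_i|)$. Up to a constant, $G_X=\sum_ia_iy_iK_h(\cdot-z_i)$, so
$$|\partial^\beta G_X(z)|\le M^m\,m!\,\tau(z)^{-m}(1+|z|)^{d+1}\,T .$$
These bounds and locally uniform convergence imply that the limit $G$ is real analytic away from the points of $\omega$.

Since $d\ge2$, the complement of these points is connected. Moreover $G\not\equiv0$, by (S1) and (S2). Hence the zero set of $G$ has Lebesgue measure zero, and stationarity gives $P(G(0)=0)=0$. ∎

### A.5 Proof of Theorem 1

The maximal regular cubes are disjoint and lie in $\{\theta>0\}$. By (A1), they cover this set up to probability zero. By the law of large numbers, it suffices to prove the limit for the instances in one regular cube $U$.

Let $I_p=1\{x_p\in U,\ y_pf^p(x_p)<1\}$. By Lemma 1, $\sum_pI_p$ differs by at most two from the number of support vectors in $U$.

The model $f^p$ is independent of instance $p$, and Lemma 4 applies to it with sample size $l-1$. Let $G^p$ be its rescaling at $x_p$. With probability tending to one,
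$$I_p=1\{x_p\in U\}\Big(1\{y_p=-1\}+1\{y_p=1,\ G^p(0)<0\}\Big).$$
The limit of $G^p(0)$ has no atom at zero, so (8) gives
$$EI_p\to\int_U\Phi_{d,\nu}(\theta(x))\rho(x)\,dx .$$

For the variance, condition on $x_1,x_2\in U$ and take a joint subsequential limit of the two local collections. Since $x_1\ne x_2$, the two rescaled configurations converge, given $x_1$ and $x_2$, to independent Poisson configurations $\omega_1$ and $\omega_2$. Thus $(x_1,y_1,\omega_1)$ and $(x_2,y_2,\omega_2)$ are independent in the limit.

By Lemmas 3 and 4, the limit of $G^p$ is a function of $(x_p,\omega_p)$ for $p=1,2$. Hence $\operatorname{Cov}(I_1,I_2)\to0$. By exchangeability, the variance of $l^{-1}\sum_pI_p$ tends to zero. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

*Balance of the multipliers.* Let $U$ be regular, and cover it by $O(l)$ balls of radius $h$ centered in $U$. By Lemma 2 and (A2), the probability that $|f-1|\ge1$ somewhere in a given ball tends to zero uniformly. The number of instances in a ball has a bounded second moment. By the Cauchy-Schwarz inequality, the expected number of negative instances in $U$ with $a_i<1$ is $o(l)$.

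For fixed $\varphi\in C_c^\infty$, (1) and (3) give $\sum_ia_iy_i\varphi(x_i)=\langle w,\varphi\rangle/C=o(l)$. Approximating $1_U$ by such functions in $L^1(\rho)$, we conclude that, for both labels $y$,
$$\frac1l\,E\sum_{x_i\in U,\ y_i=y}a_i\longrightarrow\int_U\theta\rho . \tag{18}$$

*Proof of Theorem 2.* Take $X$ uniform on a cube, $\eta=1-\theta$ and $C=1$, and let $U$ be regular. Condition on $x_1\in U$ and $y_1=1$. Put $\pi=P(G(0)<0)$. Lemmas 1 and 4 give $P(a_1>0)\to\pi$, and (18) gives $Ea_1\to\theta/(1-\theta)$. By (8), we must show that $\pi>\theta/(1-\theta)$.

Define $\tau$ as in Appendix A.4, using the instances other than the first. After rescaling, Lemma 1(c) and (d) read
$$c_1\,a_1\,\tau(0)^{2\nu}\le\max(-G^1(0),0).$$
For the stationary solution, let
$$q=P\big(-\tfrac12c_1\tau(0)^{2\nu}<G(0)<0\big).$$
This event is open, so Lemmas 1 and 4 give $\liminf P(0<a_1\le\frac12)\ge q$. Since
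$$1\{a_1>0\}\ge a_1+\tfrac12\,1\{0<a_1\le\tfrac12\},$$
we obtain $\pi\ge\theta/(1-\theta)+q/2$. This settles the case $q>0$.

Suppose that $q=0$, and let $\Omega$ be the complement of the points of $\omega$. By stationarity and continuity, almost surely
$$\{z\in\Omega:G(z)<0\}=\{z\in\Omega:G(z)\le-\tfrac12c_1\tau(z)^{2\nu}\}.$$
This set is both open and closed in the connected set $\Omega$. Hence either $G<0$ on $\Omega$, or $G\ge0$ everywhere.

Let $\mathcal E$ be the second event. On $\mathcal E$, condition (S1) gives $a_iy_iG(z_i)\le0$ for every $i$. Fact (ii) of Appendix A.3, applied to $1_{\mathcal E}G$, shows that all multipliers vanish on $\mathcal E$. Negative points have multiplier one, so $P(\mathcal E)=0$. Thus $\pi=1>\theta/(1-\theta)$. ∎

*Proof of Corollary 1.* The positivity of $\Delta^*$ and the first limit follow from Theorems 1 and 2. For the second, note that
$$1\{0<a_i<1\}\ge1\{a_i>0\}-a_i.$$
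Sum this over the instances in finitely many maximal regular cubes, take expectations, and use Appendix A.5 and (18). Then let the cubes exhaust $\{\theta>0\}$. ∎

### A.7 Proof of Theorem 3

*Polynomial approximation.* Rescale so that $k(x,x')=e^{-|x-x'|^2/2}$, and let $B_r$ contain the support of $X$. A derivative of $w$ of order $m$ in a unit direction is bounded by
$$\|w\|\sqrt{(2m-1)!!}\le\|w\|\sqrt{2^mm!}.$$
By Taylor's theorem, there is a polynomial $V$ of degree less than $m$ with
$$\sup_{B_r}|f-V|\le\varepsilon:=\sqrt{2lC}\,(\sqrt2\,r)^m/\sqrt{m!}.$$
The assumption on $C$ allows a choice of $m\to\infty$ with $m=o(l^{1/d})$ and $\log(lC)=o(m\log m)$. Then
$$M^m\varepsilon\to0\quad\text{for every fixed }M. \tag{19}$$

Consider the sets $\{(x,y):yV(x)\in I\}$, where $V$ is any polynomial of degree less than $m$ and $I$ is any interval. They form a class of VC dimension $O(m^d)=o(l)$. Their empirical frequencies therefore approximate their probabilities uniformly, in probability (Vapnik, 1998).

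*Sum of the multipliers.* Let
$$H(t)=\min\big(2,(1-t)_+\big)=\int_{-1}^11\{t\le u\}\,du,$$
and let $\mathcal R(f)$ be the mean of $H(Yf(X))$ on a new instance. Minimizing pointwise gives $\mathcal R(f)\ge2R^*$. With $\xi_i=(1-y_if(x_i))_+$, the uniform approximation above yields
$$\frac1l\sum_i\xi_i\ge\mathcal R(f)-o_P(1)\ge2R^*-o_P(1).$$

The Gaussian kernel is universal (Steinwart, 2001), so $\mathcal H$ contains functions whose hinge risk is arbitrarily close to $2R^*$. Comparing $f$ with these functions and using $lC\to\infty$ gives
$$\frac{\|w\|^2}{2lC}+\frac1l\sum_i\xi_i\le2R^*+o_P(1).$$
Consequently $\|w\|^2/(lC)\to0$, $l^{-1}\sum_i\xi_i\to2R^*$ and $\mathcal R(f)\to2R^*$, all in probability.

By (1) and (2), $\sum_i\alpha_i=\|w\|^2+C\sum_i\xi_i$. Hence $l^{-1}\sum_ia_i\to2R^*$. Since $n-n^*\le\sum_ia_i\le n$, it remains to prove $n^*/l\to0$.

*In-bound support vectors.* These satisfy $y_if(x_i)=1$, so
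$$n^*/l\le\sum_{y=\pm1}\int_{\{|V-y|\le\varepsilon\}}\rho\;+\;o_P(1).$$
Fix $\delta>0$, and suppose that the term for some $y$ is at least $\delta$. Since $\rho$ is integrable, the set $A=B_r\cap\{|V-y|\le\varepsilon\}$ has volume at least some $\delta'>0$ that depends only on $\delta$ and $\rho$.

The inequality of Brudnyi and Ganzburg (1973) states that every polynomial $V_0$ of degree at most $m$ and every measurable $A\subset B_r$ of positive volume satisfy
$$\sup_{B_r}|V_0|\le\big(4d\,|B_r|/|A|\big)^m\sup_A|V_0| .$$
Apply it to $V_0=V-y$. By (19), $\sup_{B_r}|f-y|=o(1)$, and therefore $\mathcal R(f)=2P(Y=-y)+o(1)$.

By assumption $2P(Y=-y)>2R^*$, while $\mathcal R(f)\to2R^*$ in probability. The supposed event thus has probability tending to zero. As $\delta$ is arbitrary, $n^*/l\to0$ in probability. ∎
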